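# Tight regret bounds for structural and spectral regularizers in online multitask learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agarwal, Rakhlin and Bartlett proposed mirror descent with matrix regularizers for $K$ tasks that share $m$ out of $N$ experts, and obtained regret $O(\sqrt{KmT\log N})$. We determine, up to absolute constants, how far this approach can be improved. We assume a fixed differentiable convex regularizer, a fixed step size, a uniform start, $2\le m\le\min\{K,N\}/4$, and, for the lower bounds, a horizon polynomially large in $K$ and $N$. With new exponents, their $(r,p)$ algorithm is minimax optimal whenever $N$ is polynomial in $K$. For exponentially large $N$, every choice of $1<p\le r\le2$ can lose a factor $K^{1/4}$. The best regret of any spectral regularizer is $\Theta\big(\sqrt T\,(K\sqrt{Nm}+N\sqrt{Km})^{1/2}\big)$, which is polynomial in the number of experts. A sum of two structural regularizers is minimax optimal for all $N$. The lower bounds follow from a converse to the usual analysis of mirror descent.

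## 1 Introduction

In multitask prediction with expert advice, each round belongs to one of $K$ tasks. The learner competes with an assignment of experts to tasks that uses at most $m$ of the $N$ experts. The minimax regret over $T$ rounds has order $\sqrt{T(K\ln m+m\ln N)}$. An inefficient algorithm with this regret appears in [1], and efficient algorithms based on specialists appear in [12, 9].

Agarwal, Rakhlin and Bartlett [2] approached the problem through matrix regularization. They distinguished *spectral* regularizers, which depend on singular values, from *structural* ones, which act on entries. They argued that the second kind should be better and analyzed the $(r,p)$ norms, leaving the best exponents open. Kakade, Shalev-Shwartz and Tewari [11] later gave a general theory of upper bounds for both kinds.

These bounds are far from the minimax rate, and they do not show whether the loss comes from the regularizers or from their analysis. We settle this question by proving matching upper and lower bounds for whole families of regularizers.

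**Summary of results:** Let $2\le m\le\min\{K,N\}/4$ and $T\ge(KN)^{21}$, and run mirror descent from the uniform matrix with a fixed regularizer and step size, as in Section 3. The best regret in each family is $\Theta(\sqrt{T\Lambda})$, with $\Lambda$ as follows.

| Family | $\Lambda$ |
|---|---|
| All spectral regularizers | $K\sqrt{Nm}+N\sqrt{Km}$ |
| Squared $(2,p)$ norms, $1<p\le 2$ | $Km+m\sqrt K\ln N$ |
| All regularizers that depend only on $W^\top W$ | $Km+\sqrt{Km}\ln N$ |
| Squared $(r,p)$ norms, $1<p\le r\le2$ | $\min_{s\ge2}m^{2/s}(sK+K^{1-1/s}\ln N)$ |
| Weighted sums of powers of two mixed norms | $K\ln m+m\ln N$ (minimax) |

The upper bounds hold for every $T$. For the lower bounds we show that if mirror descent has small regret, then its own regularizer has small range and is strongly convex, except near the boundary and at very small scales. The remaining arguments are geometric.

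## 2 Setup

We write $W_k$ for a row and $W^j$ for a column of a matrix, and $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. The exponents $s,q$ are conjugate to $r,p$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout, $2\le m\le\min\{K,N\}/4$.

### 2.1 Problem specification

Let $\Delta=\Delta_{K\times N}$ be the set of matrices whose rows are distributions, and let $W_0$ have all entries $1/N$. Let $\mathcal X$ be the set of matrices with entries in $[-1,1]$ and at most one nonzero row. In round $t=0,\dots,T-1$, the learner holds $W_t\in\Delta$ and pays $\langle X_t,W_t\rangle$ for some $X_t\in\mathcal X$. The nonzero row is the current task. The regret against $U$ is $\sum_t\langle X_t,W_t-U\rangle$.

We use the dual pair of norms
$$|E|=\max_k\|E_k\|_1=\max_{X\in\mathcal X}\langle X,E\rangle,\qquad |\theta|_*=\sum_k\|\theta_k\|_\infty .$$
The unit ball of $|\cdot|_*$ is the convex hull of $\mathcal X$. Also $|E|\le\sqrt N\|E\|_F$ and $|\theta|_*\le\sqrt K\|\theta\|_F$.

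### 2.2 Comparator class

The class $\mathcal S_{\le m}$ consists of the 0-1 matrices in $\Delta$ with at most $m$ nonzero columns. By linearity, we may instead compete with its convex hull $\mathcal C$.

Let $L$ be the space of matrices with zero row sums. The *depth* of $W\in\mathcal C$ is the largest $d$ such that $W+E\in\mathcal C$ for all $E\in L$ with $|E|\le d$. For $\delta>0$, the matrices of depth at least $\delta$ form a convex set $Q_\delta$, and all their entries are positive.

**Lemma 1.** *(a) If the rows of $W$ are mixtures of $m$ fixed distributions, then $W\in\mathcal C$. (b) For $U\in\mathcal C$ and $\tau\in[0,1]$, the depth of $(1-\tau)U+\tau W_0$ is at least $\tau/(KN)$.*

*Proof.* For (a), draw one expert from each distribution, and let each task choose among them according to its mixture weights. This random element of $\mathcal S_{\le m}$ has mean $W$.

For (b), let $E\in L$ with $|E|\le1/(KN)$. Adding $KE_k$ to row $k$ of $W_0$ gives a matrix in $\Delta$ with at most two distinct rows, so it lies in $\mathcal C$. The average over $k$ is $W_0+E$. The claim follows by convexity. □

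## 3 Matrix regularization for multitask learning

A *regularizer* is a convex, continuously differentiable function $F:\mathbb R^{K\times N}\to\mathbb R$ that is strictly convex on $\Delta$. With $D_F$ its Bregman divergence, the algorithm of [2] is
$$W_{t+1}=\operatorname*{argmin}_{W\in\Delta}\ D_F(W,W_t)+\eta\langle X_t,W\rangle. \tag{1}$$
Let $R_T(F,\eta)$ be its worst-case regret against $\mathcal C$, and put $R_T(F)=\inf_{\eta>0}R_T(F,\eta)$. Both $F$ and $\eta$ may depend on $K,N,m$ and $T$.

Write $F''$ for the second derivative of $t\mapsto F(W+tE)$ at zero. Our upper bounds use the standard guarantee for mirror descent (see, e.g., [3]).

**Lemma 2.** *Suppose that $|E|^2\le SF''$ for all $E$ and all positive $W\in\Delta$, and that $D_F(U,W_0)\le B$ on $\mathcal S_{\le m}$. Then $R_T(F)\le\sqrt{2BST}$.*

Each explicit regularizer below is invariant under column permutations. Hence $D_F(U,W_0)=F(U)-F(W_0)$ on $\Delta$.

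### 3.1 Structural regularizers

The mixed norms are $\|W\|_{r,p}=(\sum_j\|W^j\|_r^p)^{1/p}$, and [2] uses $F_{r,p}=\frac12\|\cdot\|_{r,p}^2$. For $1<p\le r\le2$, define
$$M=m^{1/s}(N/m)^{1/q},\qquad \Lambda(r,p)=(M^2-1)\big((s-1)K+(q-1)K^{p/r}\big).$$

### 3.2 Rotation invariant and spectral regularizers

Call $F$ *left invariant* if $F(OW)=F(W)$ for all orthogonal $O$, or equivalently if it depends only on $W^\top W$. Call it *spectral* if, in addition, $F(WP)=F(W)$ for all orthogonal $P$. Every regularizer built from Schatten norms and $(2,p)$ norms is left invariant.

## 4 Regret analysis

Put $\ell_T(\Lambda)=\min\{\sqrt{T\Lambda},\,T/(KN)^{10}\}$. Every entry of the table in Section 1 is $O(KN)$, so for those entries $\ell_T(\Lambda)\asymp\sqrt{T\Lambda}$ once $T\ge(KN)^{21}$. The following theorems hold for all $T\ge1$.

**Theorem 1.** *For $1<p\le r\le2$,*
$$\ell_T(\Lambda(r,p))\lesssim R_T(F_{r,p})\le\sqrt{T\Lambda(r,p)}.$$

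**Theorem 2.** *Let $\Lambda=Km+\sqrt{Km}\ln N$. Every left invariant regularizer has $R_T(F)\gtrsim\ell_T(\Lambda)$, and an explicit one has $R_T(F)\lesssim\sqrt{T\Lambda}$.*

**Theorem 3.** *Let $\Lambda=K\sqrt{Nm}+N\sqrt{Km}$. Every spectral regularizer has $R_T(F)\gtrsim\ell_T(\Lambda)$. The regularizer $F(W)=\sum_i(\sigma_i-\ln(1+\sigma_i))$, where $\sigma_i$ are the singular values of $W$, has $R_T(F)\le2\sqrt{T\Lambda}$.*

**Theorem 4.** *Let $s=\max\{2,\ln m\}$, $q=\ln N$ and $r'=\log_2(2K)$. The regularizer*
$$F(W)=\frac{(s-1)K}{2}\,\frac{\|W\|_{r,p}^2}{\|W_0\|_{r,p}^2}+(q-1)\|W\|_{r',p}^p$$
*has $R_T(F)\lesssim\sqrt{T(K\ln m+m\ln N)}$.*

The lower bounds rest on a converse to Lemma 2, proved in Section 4.3. For a function $f$, write
$$J_f(W,E)=\tfrac12\big(f(W+E)+f(W-E)\big)-f(W).$$

**Theorem 5.** *Let $F$ be any regularizer and $0<\delta\le1/(2KN)$. Suppose that $R:=R_T(F,\eta)\le2^{-10}\delta^5T$. Then $\varphi=\frac{64R}{\eta T}D_F(\cdot,W_0)$ satisfies:*

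1. *$\varphi\le64R^2/T$ on $Q_\delta$.*
2. *$J_\varphi(W,E)\ge|E|^2$ whenever $W\pm E\in Q_\delta$ and $|E|\ge16R/T$. In particular, $|E|\ge\delta$ is large enough.*

### 4.1 Structural norms

Fix $1<p\le r\le 2$ and write $\|\cdot\|=\|\cdot\|_{r,p}$. By convexity and symmetry, $W_0$ minimizes this norm on $\Delta$, with $\|W_0\|=K^{1/r}N^{-1/q}$. Set
$$S_1=\frac{(s-1)K}{\|W_0\|^2},\qquad S_2=\frac{(q-1)K^{p/r}}{\|W_0\|^2}.$$
For a positive matrix $W\in\Delta$ and a direction $E$, put
$$c_j=\|W^j\|_r,\quad \pi_{kj}=\frac{W_{kj}^r}{c_j^r},\quad u_{kj}=\frac{E_{kj}}{W_{kj}},\quad \bar u_j=\sum_k\pi_{kj}u_{kj},\quad v_j=\sum_k\pi_{kj}(u_{kj}-\bar u_j)^2 .$$
Differentiation along $E$ gives
$$c_j'=c_j\bar u_j,\qquad c_j''=(r-1)c_jv_j,\qquad (c_j^p)''=p\,c_j^p\big((p-1)\bar u_j^2+(r-1)v_j\big). \tag{2}$$
These identities hold for any exponents greater than one. Since $x^{2/p}$ is convex, $F_{r,p}''\ge H_1+H_2$, where
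$$H_1=(r-1)\|W\|^{2-p}\sum_jc_j^pv_j,\qquad H_2=(p-1)\|W\|^{2-p}\sum_jc_j^p\bar u_j^2 .$$

**Lemma 3.** *For every $k$,*
$$\sum_jW_{kj}\sqrt{v_j/\pi_{kj}}\le\sqrt{S_1H_1},\qquad \sum_jW_{kj}|\bar u_j|\le\sqrt{S_2H_2}.$$

*Proof.* Hölder's inequality with weights $2-r$, $r/p-1$ and $r/q$, together with $\sum_jW_{kj}=1$, gives
$$\sum_j\frac{W_{kj}^2}{\pi_{kj}c_j^p}=\sum_jW_{kj}^{2-r}c_j^{r-p}\le N^{r/q}\|W\|^{r-p}.$$
By Cauchy–Schwarz, the square of the first sum in the lemma is at most $(s-1)N^{r/q}\|W\|^{r-2}H_1$. Next, $c_j\ge W_{kj}$ gives
$$\sum_jW_{kj}^2/c_j^p\le\sum_jW_{kj}^{2-p}\le N^{p-1}. \tag{3}$$
So the square of the second sum is at most $(q-1)N^{p-1}\|W\|^{p-2}H_2$. Now use $\|W\|\ge\|W_0\|$. □

**Proof of Theorem 1.** We have $|u_{kj}|\le\sqrt{v_j/\pi_{kj}}+|\bar u_j|$, so Lemma 3 gives $|E|^2\le(S_1+S_2)F_{r,p}''$. Concavity of $x^{p/r}$ gives $\|U\|\le M\|W_0\|$ on $\mathcal S_{\le m}$, as in [2, Lemma 4]. The upper bound follows from Lemma 2, because
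$$\Lambda(r,p)=(M^2-1)\|W_0\|^2(S_1+S_2).$$

For the lower bound, fix $\eta$ and take $\delta=1/(2K^2N)$. If the hypothesis of Theorem 5 fails, then $R\gtrsim T/(KN)^{10}$. Otherwise write $\varphi=\alpha D_F(\cdot,W_0)$ with $F=F_{r,p}$. We bound $\alpha$ by two tests and then bound the range of $F$.

Fix $\zeta\in\{0,\pm1\}^N$ with $\lfloor N/4\rfloor$ entries of each sign. By convexity in $a$,
$$\tfrac12\big((3/2)^a+(1/2)^a\big)-1\le(a-1)/4\qquad(1\le a\le2). \tag{4}$$

*First test.* Let $E$ have rows $\zeta/(2N)$ and $-\zeta/(2N)$, and no other nonzero rows. Then $|E|\ge1/8$. The rows of $W_0\pm2E$ are mixtures of two distributions, so $W_0\pm E\in Q_\delta$ by Lemma 1. By (4), each $c_j^r$ grows by a factor of at most $1+(r-1)/(2K)$. Hence $J_F(W_0,E)\le(r-1)\|W_0\|^2/K=1/S_1$, and $\alpha\ge S_1/64$.

*Second test.* Let the first row of $W\in\Delta$ be uniform. Let every other row equal $1/(KN)$ on the support of $\zeta$ and be constant off it. Put $E_{kj}=\zeta_jW_{kj}/2$, so that again $|E|\ge1/8$. Each of $W\pm E$ has two distinct rows and entries in $[1/(2KN),\,2/N]$. Lemma 1 with $\tau=1/(2K)$ places both in $Q_\delta$.

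On the support of $\zeta$ we have $c_j\le2/N$. By (4), $\|W\pm E\|^p-\|W\|^p\le(p-1)N^{1-p}/2$. Since $\|W\pm E\|\le2\|W_0\|$,
$$J_F(W,E)\le(p-1)N^{1-p}\|W_0\|^{2-p}=1/S_2 .$$
Thus $\alpha\ge S_2/64$.

*The range.* Let $U$ divide the tasks among $m$ experts, with at most $5K/(4m)$ tasks each. Put $A=(U+W_0)/2\in Q_\delta$ and $x=\|A\|/\|W_0\|$. From $\|U\|^p\ge K(5K/(4m))^{p/r-1}$ and $\|A\|\ge\|U\|/2$, we get $x\ge M/3$.

We also need an estimate for $M$ near 1. View $A/K$ as the law of a pair $(k,j)$, with second marginal $\mu$, and let $\mathsf H$ denote entropy. Jensen's inequality gives $\|y\|_r\ge e^{-\mathsf H(y)/s}$ for any distribution $y$. It also gives $\ln\sum_jc_j^p\ge\sum_j\mu_j\ln(c_j^p/\mu_j)$. Together these yield $\ln\|A\|\ge\ln K-\mathsf H(j)/q-\mathsf H(k\mid j)/s$, that is,
$$\ln x\ge\frac1K\sum_k\Big[\Big(\frac1s-\frac1q\Big)\mathrm{KL}(A_k\|\mu)+\frac1q\,\mathrm{KL}(A_k\|\mathrm{unif})\Big].$$
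The expert of task $k$ has mass at least $1/2$ under $A_k$. Its mass is at most $3/(4m)$ under $\mu$, and $1/N$ under the uniform law. By data processing, the two divergences are $\gtrsim\ln m$ and $\gtrsim\ln N$. Therefore $\ln x\gtrsim\ln M$.

Using the first estimate for $M\ge6$ and the second for $M<6$, we obtain $x^2-1\gtrsim M^2-1$. Hence
$$64R^2/T\ge\varphi(A)=\tfrac12\alpha(x^2-1)\|W_0\|^2\gtrsim\Lambda(r,p).\qquad\square$$

The second test locates the weakness of a single norm: it has little curvature on experts used by only one task. A norm close to $\|\cdot\|_{\infty,1}$ supplies that curvature.

**Proof of Theorem 4.** Let $\tilde c_j,\tilde\pi_{kj}$ be the quantities above for the exponent $r'$. By (2), $F''\ge S_1H_1+H_3$, where $H_3=\sum_j\tilde c_j^{\,p}\sum_k\tilde\pi_{kj}u_{kj}^2$.

In column $j$, the entries smaller than half the maximum have total $\tilde\pi$-mass at most $K2^{-r'}=1/2$. So some $i=i(j)$ satisfies $W_{ij}\ge\frac12\max_kW_{kj}$ and $u_{ij}^2\le2\sum_k\tilde\pi_{kj}u_{kj}^2$. For every $k$ we then have $\pi_{ij}\ge\pi_{kj}/4$, and
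$$|u_{kj}|\le|u_{kj}-\bar u_j|+|\bar u_j-u_{ij}|+|u_{ij}|\le3\sqrt{v_j/\pi_{kj}}+|u_{ij}| .$$
Lemma 3, and (3) applied to $\tilde c_j$, give $|E|\le3\sqrt{S_1H_1}+\sqrt{2N^{p-1}H_3}$. Since $N^{p-1}\le e^2$, we have $|E|^2\lesssim F''$.

Finally, $M\le e^2$, and $\|U\|_{r',p}^p\le4m$ on $\mathcal S_{\le m}$. Thus $F(U)\lesssim K\ln m+m\ln N$, and Lemma 2 applies. □

### 4.2 Rotation invariant and spectral regularizers

For the lower bounds, fix a left invariant $F$ and a step size, and take $\delta=1/(2KN)$. As before, we may assume the hypothesis of Theorem 5. Put
$$f(W)=4\varphi\big((W+W_0)/2\big),\qquad\Gamma=256R^2/T .$$
We must show that $\Gamma\gtrsim\Lambda$. The function $f$ is convex and nonnegative on all matrices, vanishes at $W_0$, and is at most $\Gamma$ on $\mathcal C$. We make it large by two kinds of moves.

- *Splitting.* If $W\pm E\in\mathcal C$ and $|E|\ge1/(KN)$, then moving to the better of $W\pm E$ increases $f$ by at least $|E|^2$.
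- *Rotation.* If $O$ is orthogonal and $O\mathbf 1=\mathbf 1$, then $O$ fixes $W_0$ and $\nabla F(W_0)$, so $f(OW)=f(W)$. For spectral $F$, the same holds for right multiplication.

**Lemma 4.** *Let $n\in[2,m]$ be a power of two, and let the rows of $\nu\in\Delta_{n\times N}$ have disjoint supports. Then $f(Y\nu)\ge Kn/32$ for some $Y\in\Delta_{K\times n}$.*

*Proof.* Choose $n$ disjoint blocks of $2\lfloor K/(2n)\rfloor$ tasks, and pair the tasks within each block. There are at least $K/4$ pairs. Let $\chi_0=\mathbf 1,\chi_1,\dots,\chi_{n-1}$ be the columns of an $n\times n$ Hadamard matrix. Let $z_a\in\mathbb R^K$ equal $\chi_a(i)$ on block $i$ and zero outside the blocks. Define
$$Y(\rho)=\frac1n\Big(\mathbf 1\mathbf 1^\top+\sum_{a=1}^{n-1}\rho_az_a\chi_a^\top\Big),\qquad h=\frac1{2n}.$$
The rows sum to one. If all $\rho_a$ equal some $t\in[0,1/2]$, every entry is at least $1/(2n)$. If they are all within $h$ of such a $t$, every entry is therefore at least $h/n$.

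From such a point, fix $a$. For each pair $(k,k')$ in turn, split $Y\nu$ by $E=\frac hn(e_k-e_{k'})\chi_a^\top\nu$. These moves stay in $\mathcal C$ and have $|E|=h$, so $f$ grows by at least $Kh^2/4$.

The splits replace $\rho_az_a$ by $\rho_az_a+hy$, where $y$ is $\pm1$ on the blocks, sums to zero on each block, and vanishes elsewhere. Thus $\|y\|_2=\|z_a\|_2$, and $y$ is orthogonal to $\mathbf 1$ and to every $z_b$. A rotation in the plane of $y$ and $z_a$ returns us to the form $Y(\rho)$, with $\rho_a^2$ increased by $h^2$.

Start at $\rho=0$ and cycle $n^2$ times through $a=1,\dots,n-1$. In cycle $i=0,\dots,n^2-1$, all coordinates are within $h$ of $h\sqrt i\le1/2$. The total increase is at least $n^2(n-1)Kh^2/4\ge Kn/32$. □

**Lemma 5.** *Let $n=m-1$, and let $x_0\in\Delta_{n\times N}$ be uniform. There is a $K\times n$ matrix $G$ such that $\gamma(x)=f(W_0+G(x-x_0))$ satisfies $0\le\gamma\le3\Gamma\sqrt{m/K}$ on $\Delta_{n\times N}$. Moreover, $J_\gamma(x,E)\ge|E|^2$ whenever $x\pm E\in\Delta_{n\times N}$ and $|E|\ge1/(KN)$.*

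*Proof.* Take $n$ disjoint blocks of $b=2\lfloor K/(2n)\rfloor$ tasks, and set
$$t=\frac2{1+\sqrt{b-1}}\le\min\{1,\,3\sqrt{m/K}\},\qquad \beta=\frac t2\Big(1-\frac1{\sqrt{b-1}}\Big).$$
Let column $i$ of $G$ be $(1,\beta,\dots,\beta)$ on block $i$ and zero elsewhere. The rows of $W_0+G(x-x_0)$ are mixtures of the rows of $x$ and the uniform distribution, so this matrix lies in $\mathcal C$. Since $|GE|=|E|$, the claim about $J_\gamma$ follows.

Let column $i$ of $G'$ be the indicator of half of block $i$. The $i$th columns of $G$ and $tG'$ both have sum $tb/2$ and squared norm $t^2b/2$. So $OG=tG'$ for a block-diagonal orthogonal $O$ that fixes $\mathbf 1$. Invariance and convexity give
$$\gamma(x)=f(W_0+tG'(x-x_0))\le t\,f(W_0+G'(x-x_0))\le t\Gamma.\qquad\square$$

**Proof of Theorem 2.** Lemma 4 with $n>m/2$ gives $\Gamma\ge Km/64$.

In Lemma 5, start with each row of $x$ uniform on $2^{\lfloor\log_2N\rfloor}$ experts. Splitting a row into the uniform distributions on the two halves of its support has $|E|=1$. We can do this $\lfloor\log_2N\rfloor$ times in each row. Hence $(m-1)\lfloor\log_2N\rfloor\le3\Gamma\sqrt{m/K}$, which completes the lower bound.

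For the upper bound, put $c_j=(\|W^j\|_2^2+N^{-2})^{1/2}$ and
$$F(W)=\frac12\Big(\sum_jc_j\Big)^2+\sum_jc_j\ln(Nc_j).$$
This function is smooth, convex, nonnegative and left invariant. Apply (2) with $r=2$, treating the constant as an extra fixed row. We obtain
$$F''\ge\Big(\sum_jc_j\Big)\sum_jc_jv_j+\sum_jc_j\bar u_j^2,\qquad \|E_k\|_1\le\sum_jc_j\sqrt{v_j}+\sum_jW_{kj}|\bar u_j| .$$
Cauchy–Schwarz and $W_{kj}\le c_j$ give $|E|^2\le2F''$. On $\mathcal S_{\le m}$ we have $\sum_jc_j\le\sqrt{Km}+1$ and $c_j\le2\sqrt K$. So $F\lesssim Km+\sqrt{Km}\ln N$ there, and Lemma 2 applies. □

**Proof of Theorem 3.** *The term $K\sqrt{Nm}$.* In Lemma 4, take $n>m/2$ and let the rows of $\nu$ be uniform on disjoint sets of size $l=\lfloor N/n\rfloor\ge4$. Let $Y$ be the resulting matrix. Let the rows of $\nu'$ be $n$ distinct point masses, and put $E=Y\nu-W_0$ and $E'=Y\nu'-W_0$. Then
$$EE^\top=Y\big(I/l-\mathbf 1\mathbf 1^\top/N\big)Y^\top\preceq\frac2l\,Y\big(I-\mathbf 1\mathbf 1^\top/N\big)Y^\top=\frac2l\,E'E'^\top .$$
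The rows of $E$ and $E'$ lie in $\mathbf 1^\perp$, so $E=\sqrt{2/l}\,E'P$ for a contraction $P$ of $\mathbf 1^\perp$. A contraction is a convex combination of orthogonal maps. Consequently
$$Kn/32\le f(W_0+E)\le\sqrt{2/l}\,f(W_0+E')\le\sqrt{2/l}\,\Gamma,$$
and $\Gamma\gtrsim K\sqrt{Nm}$.

*The term $N\sqrt{Km}$.* Use Lemma 5, with $n=m-1$. By right invariance, if $E$ has zero row sums, then $\gamma(x_0+E)$ depends only on $EE^\top$. Let $I_1=\{1,\dots,n\}$, let $I_2$ be the remaining experts, and define the rows of an $n\times N$ matrix $V$ by
$$V_i=e_i-\frac{1-\sqrt{1-n/N}}{n}\,\mathbf 1_{I_1}-\frac{\mathbf 1_{I_2}}{\sqrt{N(N-n)}} .$$
These rows are orthonormal, sum to zero, and have entries at least $-2/N$.

Choose a subset of $I_2$ whose size $N'\ge3N/8$ is a power of two. On it choose $n$ orthogonal $\pm1$ vectors $y_i$ with zero sum, and extend them by zero. They are orthogonal to the rows of $V$.

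If $0\le\rho\le1/4$, all entries of $x_0+\rho V$ are at least $1/(2N)$. So we may split each row $i$ by $y_i/(2N)$, which increases $\gamma$ by at least $n/36$ in total. The Gram matrix of the deviation from $x_0$ becomes $(\rho^2+N'/(4N^2))I$. We can therefore rotate back to the form $x_0+\rho V$, with $\rho^2$ increased by at most $1/(4N)$.

Starting from $\rho=0$, we can perform at least $N/4$ such rounds of splits. Thus $nN/144\le3\Gamma\sqrt{m/K}$, and $\Gamma\gtrsim N\sqrt{Km}$.

*The upper bound.* Let $\widehat W=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$ and $\omega(\lambda)=|\lambda|-\ln(1+|\lambda|)$. Then $\omega$ is convex and $C^2$, and $F=\frac12\mathrm{Tr}\,\omega(\widehat W)$. In an eigenbasis of $\widehat W$, the Daleckii–Krein formula [4, Ch. V] gives
$$F''=\frac12\sum_{i,j}\frac{\omega'(\lambda_i)-\omega'(\lambda_j)}{\lambda_i-\lambda_j}\,\widehat E_{ij}^2\ \ge\ \frac12\sum_{i,j}\frac{\widehat E_{ij}^2}{(1+|\lambda_i|)(1+|\lambda_j|)} .$$
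The quotient means $\omega''(\lambda_i)$ when the eigenvalues coincide, and the inequality uses $\omega'(\lambda)=\lambda/(1+|\lambda|)$.

The right side equals $\|P_1^{-1/2}EP_2^{-1/2}\|_F^2$, where $P_1=I+(WW^\top)^{1/2}$ and $P_2=I+(W^\top W)^{1/2}$. For $x\in[-1,1]^N$,
$$e_k^\top P_1e_k\le1+\|W_k\|_2\le2,\qquad x^\top P_2x\le N+\|x\|_2\|Wx\|_2\le N+\sqrt{KN}.$$
By Cauchy–Schwarz, $(e_k^\top Ex)^2\le2(N+\sqrt{KN})F''$. On $\mathcal S_{\le m}$ we have $F\le\sum_i\sigma_i\le\sqrt{Km}$. Lemma 2 finishes the proof. □

### 4.3 Proof of the converse

If a regularizer is too flat somewhere, the adversary would like to steer the algorithm there and then alternate two opposite losses. Projection obstructs this plan, because a step that reaches the boundary need not be reversible. We construct a short route that avoids the boundary.

Put $\Phi=F/\eta$ and $\Psi(\theta)=\max_{W\in\Delta}\{\langle\theta,W\rangle-\Phi(W)\}$. The maximizer $W(\theta)=\nabla\Psi(\theta)$ is unique and continuous. If $W(\theta)$ is positive, then $\theta-\nabla\Phi(W(\theta))$ has constant rows. In that case, update (1) with loss $X$ takes $W(\theta)$ to $W(\theta-X)$.

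Define
$$g(\theta,h)=\max_{X\in h\mathcal X}\langle X,\,W(\theta+X)-W(\theta)\rangle .$$
This is continuous in $h$ and vanishes at $h=0$. Call $\theta$ *calm* if $|W(\theta+X)-W(\theta)|\le\delta/4$ for all $X\in\frac14\mathcal X$. Call a positive matrix $A\in\Delta$ calm if $\nabla\Phi(A)$ is calm.

**Lemma 6.** *Suppose $g(\theta,h)\le\kappa$, and let $\psi(\xi)=\Psi(\theta+\xi)-\Psi(\theta)-\langle\xi,W(\theta)\rangle$. Then:*

*(a) $\psi(\xi)\le\kappa$ whenever $|\xi|_*\le h$.*

*(b) $|W(\theta+\xi)-W(\theta)|\le2\kappa/h$ whenever $\xi\in h\mathcal X$ or $|\xi|_*\le h/2$.*

*Proof.* The function $\psi$ is convex and nonnegative, with $\psi(0)=0$. On $h\mathcal X$ we have $\psi(\xi)\le\langle\xi,\nabla\psi(\xi)\rangle\le\kappa$. Taking convex hulls proves (a).

Choose $Y\in\mathcal X$ with $\langle Y,\nabla\psi(\xi)\rangle=|\nabla\psi(\xi)|$. If $\xi\in h\mathcal X$, then
$$\kappa\ge\psi(hY)\ge\langle\nabla\psi(\xi),hY-\xi\rangle\ge h|\nabla\psi(\xi)|-\kappa .$$
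If $|\xi|_*\le h/2$, then $\kappa\ge\psi(\xi+hY/2)\ge\frac h2|\nabla\psi(\xi)|$. □

**Lemma 7.** *Let $Z\in Q_\delta$ be calm. Suppose that the algorithm started at $Z$ has regret at most $R'$ against $\mathcal C$ on all sequences of length at most $n$, where $1\le R'\le\delta^4n/256$. Then every $A\in Q_\delta$ satisfies*
$$D_\Phi(A,Z)\le R',\qquad g(\nabla\Phi(A),1)\le\kappa:=8R'/n .$$

*Proof.* Replace $\Phi$ by $D_\Phi(\cdot,Z)$. This only translates $\theta$, and it gives $\Phi\ge0$, $\Psi(0)=0$ and $W(0)=Z$. Note that $\kappa\le\delta/32$.

A *walk* is a sequence $\theta_0=0,\theta_1,\dots$ with increments in $\mathcal X$ and with every $W(\theta_t)$ positive. The losses $\theta_t-\theta_{t+1}$ make the algorithm follow it. Convexity gives $\langle\theta_t-\theta_{t+1},W(\theta_t)\rangle\ge\Psi(\theta_t)-\Psi(\theta_{t+1})$. So a walk ending at $\theta$ has regret against $U$ at least
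$$\langle\theta,U\rangle-\Psi(\theta)=\Phi(W(\theta))+\langle\theta,U-W(\theta)\rangle. \tag{5}$$
Call $\theta\in L$ *good* if it is calm, $W(\theta)\in Q_{\delta/2}$, and some walk reaches it in at most $n/2$ steps.

*Step 1: every good point satisfies*
$$\Phi(W(\theta))\le R',\qquad|\theta|\le2NR'/\delta,\qquad g(\theta,1)\le\kappa. \tag{6}$$
For the first bound, take $U=W(\theta)$ in (5). For the second, when $\theta\neq0$, take $U=W(\theta)+\delta\theta/(2|\theta|)$ and use $\|\theta\|_F^2\ge|\theta|^2/N$.

Suppose the third bound fails. Choose $h\le1$ with $g(\theta,h)=\kappa$, attained at $X$. Then $|W(\theta+X)-W(\theta)|\le\delta/4$. This follows from calmness if $h\le1/4$, and from Lemma 6(b) otherwise. Hence $W(\theta+X)$ is positive, and the round trip $\theta\to\theta+X\to\theta$ can be repeated. Each trip adds exactly $\kappa$ to the regret against every comparator. After $\lfloor n/4\rfloor$ trips, the regret against $W(\theta)$ exceeds $R'$, a contradiction.

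*Step 2: constructing good points.* Set $\lambda=16NR'/\delta^2$. For $V\in Q_{3\delta/4}$, let $\theta(V)$ minimize $\Psi(\theta)-\langle\theta,V\rangle+\|\theta\|_F^2/(2\lambda)$ over $L$. It is the unique solution of
$$W(\theta)+\theta/\lambda=V .$$
This is Minty's parametrization [14]. We have $\theta(Z)=0$, and monotonicity of $\nabla\Psi$ gives $\|\theta(V)-\theta(V')\|_F\le\lambda\|V-V'\|_F$. We claim that $\theta(V)$ is good.

Divide the segment from $Z$ to $V$ into $l=\lceil6K\lambda\rceil$ equal parts, with endpoints $V^{(i)}$, and put $\theta^{(i)}=\theta(V^{(i)})$. Since $\|V-Z\|_F\le\sqrt{2K}$, consecutive points $\theta^{(i)}$ are within $1/4$ in $|\cdot|_*$. Also $Kl\le112K^2NR'/\delta^2\le n/2$.

We show by induction that $\theta^{(i)}$ is good and is reached in at most $Ki$ steps. This holds for $i=0$. If it holds for $i$, then (6) gives $|W(\theta^{(i)})-V^{(i)}|\le\delta/8$, so $W(\theta^{(i)})\in Q_{5\delta/8}$.

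By (6) and Lemma 6(b), the $|\cdot|_*$-ball of radius $1/2$ about $\theta^{(i)}$ is mapped to within $2\kappa\le\delta/16$ of $W(\theta^{(i)})$. Every point in the ball of radius $1/4$ is therefore calm and is mapped into $Q_{\delta/2}$. Changing one row at a time extends the walk to $\theta^{(i+1)}$ inside this smaller ball. The claim follows.

*Step 3: covering $Q_\delta$.* For $A\in Q_\delta$, let $\theta_A$ be the orthogonal projection of $\nabla\Phi(A)$ onto $L$, so that $W(\theta_A)=A$. If $|\theta_A|\le\lambda\delta/4$, then $V=A+\theta_A/\lambda$ lies in $Q_{3\delta/4}$ and $\theta_A=\theta(V)$. Thus $\theta_A$ is good, and (6) improves the bound to $|\theta_A|\le\lambda\delta/8$.

The function $A\mapsto|\theta_A|$ is continuous on the convex set $Q_\delta$ and vanishes at $Z$. It takes no value in $(\lambda\delta/8,\lambda\delta/4]$, so it never exceeds $\lambda\delta/8$. Every $\theta_A$ is therefore good. Since $g$ is unchanged by adding constants to the rows of $\theta$, (6) proves the lemma. □

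**Proof of Theorem 5.** Padding with zero losses shows that the bound $R$ also holds for shorter sequences. One round with loss $-1$ on one expert and $+1$ on the others shows that $R\ge1$.

We first find a calm iterate near $W_0$. The adversary acts as follows.

- If $|W_t-W_0|>\delta/8$, it plays $X_t$ with $\langle X_t,W_t-W_0\rangle=|W_t-W_0|$.
- If $|W_t-W_0|\le\delta/8$ and $W_t$ is not calm, it plays a loss in $\frac14\mathcal X$ that moves the iterate by more than $\delta/4$.
- Otherwise it stops.

Against $W_0$, a round of the first kind contributes regret more than $\delta/8$. A round of the second kind contributes at least $-\delta/32$ and is followed by one of the first kind. After $t$ rounds the regret is thus at least $(3t-5)\delta/64$, which exceeds $R$ at $t=\lfloor T/2\rfloor$. So the adversary stops earlier, at a calm $Z$. Since $W_0$ has depth at least $2\delta$, we have $Z\in Q_\delta$.

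The regret of this prefix is affine in the comparator, nonnegative at $W_0$, and at most $R$ on $\mathcal C$. For $U\in\mathcal C$, the point $W_0-\delta(U-W_0)$ also lies in $\mathcal C$. Hence the prefix regret against $U$ is at least $-R/\delta$.

Lemma 7 now applies at $Z$ with $R'=2R/\delta$ and $n=\lceil T/2\rceil$. It gives $g(\nabla\Phi(W_0),1)\le\delta/32$, so $W_0$ is calm by Lemma 6(b).

Apply Lemma 7 again, with $Z=W_0$, $R'=R$ and $n=T$. This proves the first assertion. It also gives $g(\nabla\Phi(A),1)\le\kappa=8R/T$ for all $A\in Q_\delta$.

Let $A,A'\in Q_\delta$. Fenchel's inequality at $\nabla\Phi(A)+Y$, followed by Lemma 6(a), gives
$$D_\Phi(A',A)\ge\max_{Y\in\mathcal X}\{\langle Y,A'-A\rangle-\psi(Y)\}\ge|A'-A|-\kappa .$$
Suppose now that $W\pm E\in Q_\delta$ and $|E|\ge2\kappa$. Set $l=\lfloor|E|/(2\kappa)\rfloor\ge|E|/(4\kappa)$. Each second difference of the sequence $\Phi(W+iE/l)$, for $-l\le i\le l$, is at least $2(|E|/l-\kappa)\ge|E|/l$. Summing with weights $l-|i|$ gives $2J_\Phi(W,E)\ge l|E|$. Hence $J_\Phi(W,E)\ge|E|^2/(8\kappa)$, which is the second assertion. □

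### 4.4 Optimal setting of parameters

Let $s_0=\max\{2,\ln m\}$ and $\Lambda_s=m^{2/s}(sK+K^{1-1/s}\ln N)$.

**Corollary 1.** *For $2\le s\le s_0$, we have $\inf_{1<p\le r}\Lambda(r,p)\asymp\Lambda_s$, and $q=\ln(KN)$ achieves this order. Moreover, $\inf_{1<p\le r\le2}\Lambda(r,p)\asymp\min_{s\ge2}\Lambda_s$.*

*Proof.* Let $s\le s_0$ and $q=\ln(KN)$. Then $M^2\le e^2m^{2/s}$ and $K^{p/r}\le e^2K^{1/r}$. Since $K^{-1/s}\ln K\le s$, we get $\Lambda(r,p)\lesssim\Lambda_s$.

For all exponents, $M^2-1$ is at least $m^{2/s}-1$ and at least $2m^{2/s}\ln(N/m)/q$. Therefore
$$\Lambda(r,p)\ge\tfrac12sK(m^{2/s}-1)+m^{2/s}K^{1-1/s}\ln(N/m).$$
If $s\le s_0$, then $m^{2/s}\ge2$ and $K^{-1/s}\ln m\le s$, so the right side is $\gtrsim\Lambda_s$. If $s>s_0$, it is at least $K\ln m+K^{1-1/s_0}\ln(N/m)\gtrsim\Lambda_{s_0}$. Finally, $\Lambda_s\gtrsim\Lambda_{s_0}$ for $s>s_0$. □

Suppose that $N\le K^a$. The choice $s=s_0$, $q=\ln(KN)$ gives $\Lambda(r,p)\lesssim(1+a)K\ln m$. For fixed $a$, the algorithm of [2] is then minimax optimal.

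Suppose instead that $\ln N\ge K$. We have $m^{2/s}K^{1-1/s}=K(m^2/K)^{1/s}\ge\min\{K,m\sqrt K\}$. The choices $s=2$ and $s=s_0$ then show that
$$\min_s\Lambda_s\asymp\min\{K,m\sqrt K\}\ln N .$$
The minimax value of $\Lambda$ is of order $m\ln N$. For $T\ge(KN)^{21}$, the best $(r,p)$ regularizer therefore loses a factor of order $\min\{K^{1/4},\sqrt{K/m}\}$ in regret.

### 4.5 Comparison with existing results

In our notation, the bound of [2, Eq. (23)] is $MK^{1/r}\sqrt{T(s+q-2)}$. Since $M\ge N^{1/q}$, it is never of smaller order than $\sqrt{KT\ln N}$, the regret of learning the tasks separately over $T$ rounds in total. The group norm bound of [11] gives $O(\sqrt{KmT\ln N})$ here. Both analyses bound curvature over all matrices, whereas Lemma 3 uses the fact that each row is a distribution.

Near-optimality for $K$ a large power of $N$ is asserted in [2, §4.1], but the calculation there omits a factor $m^{1/p}$. Corollary 1 establishes optimality in that regime with different exponents. Theorem 3 proves the advantage of structural over spectral regularization suggested in [2].

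The rate in Theorem 4 is already attained, in $O(N)$ time per round, by the specialist methods of [12, 9]. The theorem shows that update (1) can attain it too, so the gaps in Theorems 1–3 are due to the regularizers. The matching minimax lower bound follows from the usual experts bound [5], applied to $K$ separate games with $m$ experts and to $m$ separate games with $N$ experts.

The universality theorems of [16, 6] show that *some* regularizer is nearly minimax optimal. Theorem 5 concerns the regularizer actually used, and so it preserves that regularizer's symmetries. The closest earlier idea is due to Zimmert, Agarwal and Kale [18], who bounded the regret of log-barrier follow-the-regularized-leader from below by its stability term.

In other settings, lower bounds are known for quadratic regularizers [13], strongly convex regularizers on $\ell_p$ balls [10], particular mirror maps [8], and rotation invariant algorithms [17]. Our algorithms need not be rotation invariant, since they project onto $\Delta$. Repeated splitting is the classical martingale argument for uniform convexity [15]. The regularizer in Theorem 3 is related to the spectral hypentropy of [7].

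## 5 Conclusion

For long horizons, we have determined the best regret of mirror descent with the $(r,p)$ norms of [2], with left invariant regularizers, and with spectral regularizers. One structural norm is optimal for polynomially many experts, and two are optimal in general. Every spectral regularizer has regret polynomial in the number of experts.

We have not optimized the polynomial threshold on $T$. The lower bounds do not cover regularizers or step sizes that change during the game, or nonconvex penalties such as Schatten prenorms with exponent below one.

## References

[1] J. Abernethy, P. Bartlett, and A. Rakhlin. Multitask learning with expert advice. *COLT*, 2007.

[2] A. Agarwal, A. Rakhlin, and P. Bartlett. Matrix regularization techniques for online multitask learning. Technical Report UCB/EECS-2008-138, 2008.

[3] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31, 2003.

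[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

[7] U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

[8] S. Gupta, J. Moondra, and M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.

[9] M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. *NeurIPS*, 2020.

[10] E. Johnson, D. Martínez-Rubio, C. Pike-Burke, and P. Rebeschini. On the necessity of adaptive regularisation: Optimal anytime online learning on $\ell_p$-balls. arXiv:2506.19752, 2025.

[11] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 13:1865–1890, 2012.

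[12] W. Koolen, D. Adamskiy, and M. Warmuth. Putting Bayes to sleep. *NIPS*, 2012.

[13] D. Levy and J. Duchi. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.

[14] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

[15] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20, 1975.

[16] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

[17] M. Warmuth and S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.

[18] J. Zimmert, N. Agarwal, and S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. *COLT*, 2022.
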